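# A Sharp Local Limit on Weighted Riemannian Proximal Methods for Sparse PCA with Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Wei speed up the manifold proximal gradient method for sparse principal component analysis (PCA) with momentum and a diagonal weight. This paper determines how much such devices can achieve near a solution when the data matrix is Gaussian, with finitely many column variances, plus a bounded matrix of bounded rank. The number of components is fixed, and the numbers of samples and of nonzero loadings are proportional to the number $n$ of variables. The solution is a local minimizer satisfying strict complementarity and transversality.

A small matrix equation defines a factor $r\le1$. First, for up to order $n^{1/3}$ iterations, no schedule of bounded diagonal or row-wise block weights has a local convergence factor asymptotically below $r$. The weights may be fitted to the data and the solution, though not to the starting point. Momentum, step sizes and restarts may depend on all three. Second, for each fixed number of iterations, $r$ is attained in mean square by one row-wise weight and a matrix extrapolation. For one component and equal variances this weight is a multiple of the identity, so diagonal weights do not improve the factor at all.

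## 1 Introduction

Sparse PCA looks for orthonormal directions that explain much of the variance of a data set while using few of its variables. For a data matrix $A\in\mathbb R^{m\times n}$, the penalized form of the model of Jolliffe et al. [JTU03] is

$$\min_{X\in\mathbb R^{n\times p}}\ -\|AX\|_F^2+\lambda\|X\|_1\quad\text{subject to}\quad X^TX=I_p. \tag{1.1}$$

The method ManPG of Chen et al. [CMSZ20] solves a proximal subproblem on the tangent space and then retracts. In their method AManPG, Huang and Wei [HW19] add FISTA momentum, protected by a restart. They also precondition the subproblem by the entrywise weight

$$W_{ij}=\max\{2(X^TA^TAX)_{jj}-2(A^TA)_{ii},\ \tau_0\},\qquad \tau_0>0. \tag{1.2}$$

Their stationarity theorem allows any weights whose eigenvalues are bounded above and away from zero. The speedup is measured experimentally, and on Gaussian data the gain from (1.2) is modest: for example, 118 iterations against 128. A better weight, or a sequence of weights, might do much more, since $k$ diagonal weights contain $knp$ numbers that could all be fitted to $A$.

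There is a long literature on choosing a single diagonal preconditioner, from van der Sluis [vdS69] to Qu et al. [QGH+22]. Arjevani et al. [ASS16] prove worst-case lower bounds for stationary linear iterations, including ones with diagonal scaling. For random quadratics, Pedregosa and Scieur [PS20] identify the best scalar coefficients.

The closest lower bounds concern random matrices accessed through products. Celentano et al. [CMW20] show that approximate message passing is optimal among first order methods with row-wise updates. There the number of iterations is fixed and the update rules are independent of the random matrix. Simchowitz et al. [SER18], Braverman et al. [BHSW20] and Chewi et al. [CDL+23] treat arbitrary adaptive products, for algorithms that start with no information about the matrix. Neither line of work covers weights computed from the whole matrix. In (1.1), moreover, the support and the multiplier of the solution depend on the matrix too.

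*This paper makes three contributions*, under the data model and the nondegeneracy condition of Section 2.

- Theorem 3.1 shows that the linearized error after $k$ iterations is at least $c(r-\varepsilon)^k$ for nearly all starting directions along the solution's support. The bound holds simultaneously for all data-dependent row-wise weights with eigenvalues in $[1/L,L]$, provided $k^3\log L\le cn$.
- Theorem 3.2 gives a method whose root mean square error is at most $Cr^k$, for each fixed $k$ and large $n$. When the multiplier is diagonal, its weight is (1.2) with two corrections.
- Theorem 4.1 treats one component with equal variances. If the Hessian is uniformly positive definite, scalar step sizes already give $C(r+\varepsilon)^k$ for all $k$ and all such directions.

The main tool is a dual certificate that is built while the Gaussian matrix is revealed. It is corrected exactly at every step, and so remains valid at exponentially small accuracy. We repeat the construction about $n/k$ times, which makes failure unlikely enough for a union bound over all weights. The use of many instances to defeat precomputed information comes from lower bounds for computation with advice [Aar05, CGLQ20].

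Section 2 sets up the manifold and the data. Section 3 proves the lower bound and its attainment, Section 4 compares the result with existing weights, and Section 5 lists open questions.

## 2 Preliminaries on the Manifold and the Data

Write $S=A^TA$, and let $R$ be the polar retraction on the Stiefel manifold. We use $\|\cdot\|$ for the Euclidean and operator norms, and $M^+$ for the pseudoinverse. For a set $\Omega$ of entries, $\mathbb R^\Omega$ is the space of $n\times p$ matrices supported in $\Omega$, and $P_\Omega$ is the projection onto it.

**Definition 2.1.** Let $X^TX=I_p$, and let $\Omega$ be the support of $X$ (all entries if $\lambda=0$). The point $X$ is a *nondegenerate stationary point* if:

1. $2X\Lambda=2SX-\lambda\xi$ for a symmetric $\Lambda$ and some $\xi\in\partial\|X\|_1$ with $|\xi_{ij}|<1$ outside $\Omega$;
2. the map $\Lambda'\mapsto P_\Omega(X\Lambda')$ is injective on symmetric matrices.

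These are the strict complementarity and transversality conditions used in local analyses of ManPG and its Newton variants [SAH+24, CH26]. Define

$$T=\{e\in\mathbb R^\Omega: X^Te+e^TX=0\},\qquad \mathcal He=\Pi(e\Lambda-Se)\quad(e\in T),$$

where $\Pi$ is the orthogonal projection onto $T$. The operator $2\mathcal H$ is the Hessian of (1.1) on the active manifold, so $\mathcal H\succeq0$ at a local minimizer. Operators on $T$ are extended by zero on $T^\perp$.

**Assumption 2.1.** The numbers $p$ and $b_0\ge1$ are fixed, $b_0^{-1}\le n/m\le b_0$, and

$$A=G\Sigma+B.$$

The entries of $G$ are independent $\mathcal N(0,1/m)$. The matrix $\Sigma=\operatorname{diag}(\sigma_i)$ has $b_0^{-1}\le\sigma_i\le b_0$. The rank and the norm of $B$ are at most $b_0$.

The matrices $\Sigma$ and $B$ may depend on $G$. Thus the centered and standardized random data of [HW19] are included, up to an overall scale, with $\sigma_i=1+o(1)$ and $B$ of rank one. An *instance* is a tuple $(\Sigma,B,\lambda,X)$ with $X$ a nondegenerate stationary point.

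**Definition 2.2.** A *profile* $\pi$ consists of a symmetric $p\times p$ matrix $\bar\Lambda$ and finitely many *types* $\tau$. Each type has a frequency $\nu_\tau>0$, a scale $s_\tau>0$, and a diagonal $0/1$ matrix $P_\tau$ of order $p$. At least one $P_\tau$ is nonzero.

An instance is *$\delta$-close* to $\pi$ if $\|\Lambda-\bar\Lambda\|\le\delta$ and, apart from at most $\delta m$ *exceptional* indices, $\{1,\dots,n\}$ splits into classes $\tau$ as follows. Class $\tau$ has size $n_\tau$ with $|n_\tau/m-\nu_\tau|\le\delta$. For $i$ in this class, row $i$ of $\Omega$ has pattern $P_\tau$, and $|\sigma_i-s_\tau|\le\delta$.

Add a vertex $0$ for the samples, with $n_0=m$, $\nu_0=1$ and $P_0=I_p$. Join it to every type, and write $u\sim v$ for adjacency in this star. Let $G_{0\tau}$ consist of the columns of $G$ in class $\tau$, and let $G_{\tau0}=G_{0\tau}^T$. Put

$$M_0(\Lambda)=I_p,\quad M_\tau(\Lambda)=s_\tau^{-2}P_\tau\Lambda P_\tau,\quad J_0=I_m,\quad J_\tau=\operatorname{diag}(s_\tau^2/\sigma_i^2)_{i\in\tau}.$$

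For a family $Y=(Y_v)$ with $Y_v=Y_vP_v\in\mathbb R^{n_v\times p}$, define

$$(\mathcal LY)_v=J_vY_vM_v(\Lambda)-\sum_{u\sim v}G_{vu}Y_uP_v. \tag{2.1}$$

Let $[Y]$ be the $n\times p$ matrix with blocks $Y_\tau$ and zero exceptional rows.

We use three standard facts about Gaussian matrices.

- **(G1)** A function of $G$ that is $1$-Lipschitz for the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$.
- **(G2)** For an $a\times d$ matrix with independent $\mathcal N(0,1)$ entries, the largest singular value has mean at most $\sqrt a+\sqrt d$. The $\min(a,d)$-th has mean at least $|\sqrt a-\sqrt d|$ [DS01]. In particular, $\|G\|\le C$ with probability at least $1-e^{-cn}$.
- **(G3)** Suppose subspaces $\mathcal Q_v\subset\mathbb R^{n_v}$ are enlarged adaptively, and the products $G_{uv}x$ are revealed for $x\in\mathcal Q_v$. Given what has been revealed, the compressions of the $G_{0\tau}$ from $\mathcal Q_\tau^\perp$ to $\mathcal Q_0^\perp$ have independent $\mathcal N(0,1/m)$ entries in orthonormal bases. This is the conditioning technique of [Bol14, BM11].

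## 3 The Limit of Weighted Riemannian Proximal Methods

A weight is *row-wise* if it multiplies each row of its argument by its own symmetric $p\times p$ matrix. Diagonal weights are a special case. Starting from $x_{-1}=\tilde y_{-1}=x_0$, consider

$$
\begin{aligned}
y_t&=R_{x_t}\big(-\beta_tR_{x_t}^{-1}(x_{t-1})\big),\qquad \tilde y_t=y_t+(y_t-\tilde y_{t-1})D_t,\\
\eta_t&=\operatorname*{argmin}_{y_t^T\eta+\eta^Ty_t=0}\ \langle-2S\tilde y_t,\eta\rangle+\frac1{2\mu_t}\langle\eta,W_t\eta\rangle+\lambda\|y_t+\eta\|_1,\\
x_{t+1}&=R_{y_t}(\alpha_t\eta_t).
\end{aligned}\tag{3.1}
$$

The $W_t$ are row-wise weights. We call the scalars $\alpha_t,\beta_t,\mu_t$ and the $p\times p$ matrices $D_t$ the *controls*. For some $L\ge2$ we require

$$L^{-1}I\preceq W_t\preceq LI,\qquad L^{-1}\le\mu_t\le L,\qquad |\alpha_t|,|\beta_t|,\|D_t\|\le L. \tag{3.2}$$

ManPG and AManPG use $D_t=0$.

**Lemma 3.1.** *Fix an instance, $k$ and $L$. If $x_0=X+he_0+o(h)$ with $e_0\in T$, then $x_t=X+he_t+o(h)$ for $t\le k$ as $h\to0$, uniformly over (3.2). Here $e_{-1}=e''_{-1}=e_0$ and*

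$$
\begin{aligned}
e'_t&=e_t+\beta_t(e_t-e_{t-1}),\qquad e''_t=e'_t+(e'_t-e''_{t-1})D_t,\\
e_{t+1}&=e'_t-2\alpha_t\mu_t(\Pi W_t\Pi)^+(e'_t\Lambda-Se''_t).
\end{aligned}\tag{3.3}
$$

*If $W_t$ is a continuous function of $y_t$, the same holds with its value at $X$.*

The proof is in Appendix A. Write $e_k=E_ke_0$.

Subtract $e_0$ from every variable in (3.3). The resulting displacements start at zero and depend on $e_0$ only through $\mathcal He_0$. Hence

$$E_k=\Pi-Q\mathcal H, \tag{3.4}$$

where $Q:T\to T$ is computed by $k-1$ multiplications by $S$ and by linear operations that do not involve $G$. Transposing these operations and reversing their order computes the adjoint $Q^*$, again with $k-1$ multiplications by $S$.

### 3.1 Computing the convergence factor

Consider the equations

$$\Gamma_v=\big(M_v(\bar\Lambda)-P_v\Theta_vP_v\big)^+,\qquad \Theta_v=\sum_{u\sim v}\nu_u\Gamma_u. \tag{3.5}$$

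They form a matrix Dyson equation [HRS07]. A profile is *admissible* if (3.5) has a solution in which each $\Gamma_v$ is positive semidefinite with the same range as $P_v$. Lemma 3.6 will show that local minimizers occur only near admissible profiles.

For an admissible profile, iterate (3.5) from $\Gamma_v^{(0)}=0$. Since inversion reverses order, the iterates increase and stay below every such solution. They therefore converge to the smallest one, which we use from now on. Put $\Gamma=\Gamma_0\succeq I$ and define

$$\Psi(Z)=\sum_\tau\nu_\tau\,\Gamma_\tau\Gamma Z\Gamma\Gamma_\tau,\qquad r=r(\pi)=\sqrt{\text{spectral radius of }\Psi}. \tag{3.6}$$

The map $\Psi$ acts on symmetric matrices. It is similar to the self-adjoint map $Z\mapsto\sum_\tau\nu_\tau H_\tau ZH_\tau$, where $H_\tau=\Gamma^{1/2}\Gamma_\tau\Gamma^{1/2}$. Consequently $r>0$ and $\|\Psi^j\|\le Cr^{2j}$.

**Lemma 3.2.** *Let $\pi$ be admissible. Then $r\le1$. If $\|\Lambda-\bar\Lambda\|\le\delta$, replacing $\bar\Lambda$ by $\Lambda+\delta I$ preserves admissibility. The resulting matrices $\Gamma_v$ and factor converge to those of $\pi$ as $\delta\to0$, uniformly in $\Lambda$.*

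*Proof.* For $K\succ0$ and $D\succeq0$, diagonalizing $K^{-1/2}DK^{-1/2}$ gives

$$K^{-1}-(K+D)^{-1}\succeq(1+\|K^{-1}\|\|D\|)^{-1}K^{-1}DK^{-1}.$$

Let $\Delta_j=\Gamma-\Gamma_0^{(j)}$. Applying this inequality at the types and then at $0$ yields $\Delta_{j+2}\succeq\theta_j\Psi^*(\Delta_j)$, where $\theta_j>0$ and $\theta_j\to1$. Since $\Delta_0\succeq I$, we obtain $\Gamma\succeq e^{-o(j)}(\Psi^*)^j(I)$. The map $\Psi^*$ preserves order, so its spectral radius is at most one.

Next, $\bar\Lambda\preceq\Lambda+\delta I\preceq\bar\Lambda+2\delta I$. The iterates for $\Lambda+\delta I$ thus increase and stay below the solution for $\bar\Lambda$, and their limit solves the perturbed equations. This limit lies between the $j$-th perturbed iterate and the solution for $\bar\Lambda$. Let $\delta\to0$ and then $j\to\infty$. ∎

### 3.2 Construction of the certificates

Fix an admissible profile and $0<\varepsilon<r/2$. The constants $C$, and those implicit in $O(\cdot)$, depend on $\pi,\varepsilon,p,b_0$. They do not depend on $\delta,k,L,n$.

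In this subsection $\Gamma_v,\Theta_v,\Psi$ refer to $\Lambda+\delta I$, and $r'\le1$ is the corresponding factor. We take $\delta$ small enough that $1/r'\le1/r+\varepsilon$, and that the nonzero eigenvalues of the $\Gamma_v$ lie in $[1/C,C]$.

By the Perron–Frobenius theorem for the positive semidefinite cone, there is $Z\succeq0$ with $\|Z\|=1$ and $\Psi(Z)=r'^2Z$. This matrix can be singular or badly conditioned, so we work in its own norm. Let $\mathcal E$ be its row space. For row vectors $a\in\mathcal E$, put

$$|a|^2=aZ^+a^T\ge\|a\|^2.$$

Define also

$$K_{\tau0}=\Gamma^{-1},\qquad K_{0\tau}=r'^{-2}Z^+\Gamma_\tau\Gamma Z\Gamma.$$

**Lemma 3.3.** *These objects have the following properties.*

1. *Right multiplication by any of $\Gamma_v,\Gamma_v^+,P_v,M_v(\Lambda),K_{vu}$ maps $\mathcal E$ to itself, with norm at most $C$ for $|\cdot|$.*
2. *For $a\in\mathcal E$ and every $v$,*
$$\sum_{u\sim v}\nu_u\,aK_{vu}\Gamma_u=a,\qquad \sum_\tau\nu_\tau|aK_{0\tau}K_{\tau0}|^2=r'^{-2}|a|^2.$$
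3. *There is a Euclidean norm $|\cdot|_*$ on $\mathcal E$ with $|a|\le|a|_*\le C|a|$ and*
$$\sum_\tau\nu_\tau|a\Gamma_\tau\Gamma|_*^2\le(1+\varepsilon)^2|a|_*^2.$$
4. *For some type $\tau_*$ there is $a_0=a_0P_{\tau_*}\in\mathcal E$ with $p^{-1/2}\le\|a_0\|\le1$ and $|a_0|\le C$.*

*Proof.* Item 2 follows by substituting the definitions and using $\Psi(Z)=r'^2Z$.

The unit ball of $|\cdot|$ is $\{a:a^Ta\preceq Z\}$. Since $\nu_\tau\Gamma_\tau\Gamma Z\Gamma\Gamma_\tau\preceq Z$, multiplication by $\Gamma\Gamma_\tau$ preserves $\mathcal E$ and has norm at most $\nu_\tau^{-1/2}$. The assertion of item 1 then holds for $\Gamma=I+\sum_\tau\nu_\tau\Gamma\Gamma_\tau$.

By Cayley–Hamilton, $\Gamma^{-1}$ is a polynomial in $\Gamma$ with bounded degree and coefficients. This gives the assertion for $\Gamma^{-1}$, and hence for $\Gamma_\tau$. Likewise $\Gamma_\tau^+$ and $P_\tau$ are such polynomials in $\Gamma_\tau$. Finally,

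$$M_\tau(\Lambda)=\Gamma_\tau^++P_\tau\Gamma P_\tau-\delta s_\tau^{-2}P_\tau,$$

and the bound for $K_{0\tau}$ follows from item 2.

For item 3, consider the map $q\mapsto\sum_\tau\nu_\tau q(\,\cdot\,\Gamma_\tau\Gamma)$ on quadratic forms on $\mathcal E$. It is a quotient of $\Psi$, so its spectral radius is at most one. It has norm at most $C$ by item 1, and acts in dimension at most $p^2$. Its Schur form shows that its $j$-th power has norm at most $C(1+j)^{p^2}$. Apply these powers to $|\cdot|^2$ and sum them with weights $(1+\varepsilon)^{-2j}$. The sum is the required form $|\cdot|_*^2$.

For item 4, let $a$ be a unit leading eigenvector of $Z$, so $|a|=1$. The range of $Z=r'^{-2}\Psi(Z)$ lies in the sum of the ranges of the $P_\tau$. Hence some $P_{\tau_*}$ retains the coordinate of $a$ of largest modulus. Take $a_0=aP_{\tau_*}$. ∎

We extend both norms to matrices with rows in $\mathcal E$ by summing squares over rows. Left multiplication by a matrix $N$ then increases them by a factor at most $\|N\|$.

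Recursion (3.3) and Definition 2.2 make sense for any symmetric $\Lambda$ and any subspace $T\subset\mathbb R^\Omega$ of codimension at most $p^2$, whether or not they come from a stationary point. We call $(\Omega,\Sigma,B,\Lambda,T)$, together with the classes, the *linear data*.

**Lemma 3.4.** *For every sufficiently small $\delta$ there is $c>0$ such that the following holds for large $n$ and $1\le k\le n^{1/3}$. Fix linear data $\delta$-close to $\pi$, weights and controls, all independent of $G$. Let $q=\lfloor\delta m/k\rfloor$.*

*With probability at least $1-e^{-cn^2/k}$ there are matrices $b_1,\dots,b_{q'}$, with $q'\ge q/2$, such that the $\Sigma^{-1}b_i$ are mutually orthogonal, have Frobenius norm at most one, and satisfy*

$$\operatorname{dist}\big(E_k^*b_i,\ \operatorname{span}\{E_k^*b_j:j<i\}\big)\ge c(r-2\varepsilon)^k. \tag{3.7}$$

*Proof.* **Step 1: revealing the matrix.** To *expose* a vector at $v$ means to add it to $\mathcal Q_v$ and reveal its images under $G_{uv}$ for all $u\sim v$.

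First reveal the exceptional columns of $G$. Expose them, and the columns of $B$, at $0$. At each $\tau$, expose the class-$\tau$ parts of the columns of $\Sigma^{-1}B^T$ and of $\Sigma^{-1}F$, where $F$ runs through a basis of the orthogonal complement of $T$ in $\mathbb R^\Omega$.

At any time, put

$$\mathcal K_u=\mathcal Q_u+J_u\mathcal Q_u+\sum_{v\sim u}G_{uv}\mathcal Q_v.$$

We call a matrix orthogonal to a subspace when its columns are. By (2.1),

$$Y_u\perp\mathcal K_u\text{ for all }u\quad\Longrightarrow\quad(\mathcal LY)_v\perp\mathcal Q_v\text{ for all }v. \tag{3.8}$$

We run $q$ trials, keeping the subspaces from one trial to the next. A trial picks a unit vector $x\perp\mathcal K_{\tau_*}$ and sets

$$Y^0_{\tau_*}=xa_0,\qquad \Phi^0_{\tau_*}=Y^0_{\tau_*}\Gamma_{\tau_*}^+,\qquad U^0=0,\qquad b=\Sigma[Y^0].$$

All other blocks are zero. It then computes $z=Q^*b$ and $Sz$, using $k$ products by $S$.

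Each product $S\hat z$ takes two half-steps. The first exposes the class-$\tau$ parts of the columns of $\Sigma\hat z$ at every $\tau$. The second exposes the columns of $A\hat z$ at $0$. Number the half-steps $t=0,\dots,2k-1$, and call the vertices involved *active*. At each active $v$ we also expose the columns of $Y^t_v,\Phi^t_v,U^t_v$, which are defined below for $t\ge1$.

Let $V_v$ be an orthonormal basis of the new part of $\mathcal Q_v$. It has at most $4p$ columns. For $u\sim v$, let $\Xi_{uv}$ and $N_{uv}$ be the projections of $G_{uv}V_v$ onto $\mathcal Q_u^\perp$ and $\mathcal K_u^\perp$, both taken before this half-step. Concatenate over $v$ to obtain $\Xi_u$ and $N_u$.

Throughout all trials, $\dim\mathcal K_u\le C\delta m$. By (G1)–(G3), with conditional probability at least $1-Ce^{-\delta m/2}$,

$$\|\Xi_u-N_u\|\le C\sqrt\delta,\qquad \|N_u^TN_u-\nu_uI\|\le C\sqrt\delta \tag{3.9}$$

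for every inactive $u$. We abandon a trial if (3.9) fails. Given the earlier trials, this has probability at most $e^{-\delta m/4}$ for large $n$. Thus more than $q/2$ trials are abandoned with probability at most $2^qe^{-\delta mq/8}\le e^{-cn^2/k}$.

**Step 2: the certificate.** We maintain the following property before half-step $t$:

$$\big(\mathcal L(Y^0+\dots+Y^t)\big)_v\perp\mathcal Q_v\quad\text{for all }v. \tag{3.10}$$

It holds for $t=0$ by (3.8). After the exposure, the defect at an active vertex is

$$d_v=V_v^T\big(\mathcal L(Y^0+\dots+Y^t)\big)_v.$$

Set

$$\hat Y_v=V_v^TY_v^t,\qquad \hat\Phi_v=V_v^T\Phi_v^t+d_v-(V_v^T\Phi_v^t+\hat Y_v\Theta_v)P_v.$$

Since $d_v=d_vP_v$, we have $(\hat\Phi_v+\hat Y_v\Theta_v)P_v=d_v$. At each inactive $u$ define

$$
\begin{aligned}
\Phi_u^{t+1}&=\sum_{v\sim u}N_{uv}\hat\Phi_vK_{vu},\qquad U_u^{t+1}=\sum_{v\sim u}N_{uv}\hat Y_v,\\
Y_u^{t+1}&=\nu_u(N_uN_u^T)^+(\Phi_u^{t+1}+U_u^{t+1})\Gamma_u.
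\end{aligned}\tag{3.11}
$$

The other blocks at level $t+1$ are zero. By Lemma 3.3, all these matrices have rows in $\mathcal E$. They are orthogonal to $\mathcal K_u$, and hence to $\mathcal Q_u$. Their columns therefore lie in the range of $V_u$ at the next half-step.

By (3.8), adding $Y^{t+1}$ preserves (3.10) on the old subspaces. On the new directions,

$$V_v^TG_{vu}Y_u^{t+1}=N_{uv}^TY_u^{t+1}=\nu_u(\hat\Phi_vK_{vu}+\hat Y_v)\Gamma_u.$$

Sum over $u\sim v$ and multiply by $P_v$. By item 2 of Lemma 3.3, the result is $(\hat\Phi_v+\hat Y_v\Theta_v)P_v=d_v$. The defect is therefore cancelled exactly, and (3.10) holds for $t+1$.

**Step 3: growth.** Let $w_t=\sum_{j\le t}\sum_v(|Y_v^j|+|\Phi_v^j|)$. We first estimate $d_v$.

We have $\|J_v-I\|=O(\delta)$, and $V_v^TY_v^j=0$ for $j<t$. Next let $j<t$ be a half-step at which $v$ was inactive. The matrix $V_v$ is orthogonal to the space $\mathcal Q_v$ of that time, so (3.9) gives

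$$\sum_{u\sim v}V_v^TG_{vu}Y_u^j=V_v^TU_v^{j+1}+O\Big(\sqrt\delta\sum_u|Y_u^j|\Big).$$

The first term on the right vanishes unless $j+1=t$, because earlier matrices $U_v^{j+1}$ have already been exposed. Hence

$$d_v=\hat Y_vM_v(\Lambda+\delta I)-V_v^TU_v^tP_v+O(\sqrt\delta\,w_t).$$

By (3.9) and (3.11), $Y_v^t=(\Phi_v^t+U_v^t)\Gamma_v+O(\sqrt\delta\,|Y_v^t|)$, and this also holds at $t=0$. Substituting $M_v(\Lambda+\delta I)=\Gamma_v^++P_v\Theta_vP_v$ now gives

$$\hat\Phi_v=V_v^T\Phi_v^t+O(\sqrt\delta\,w_t). \tag{3.12}$$

Put $\varphi_j=|\Phi_0^{2j+1}|$, $\upsilon_j=|Y_0^{2j+1}|_*$ and $\omega_j=w_{2j+1}$. Apply (3.11) twice. Each $V_v^T$ is an isometry on the columns to which it is applied, and each $\nu_u^{-1/2}N_u$ is an isometry up to $O(\sqrt\delta)$. Items 1–3 of Lemma 3.3, together with (3.12), yield

$$
\begin{aligned}
\varphi_{j+1}&\le(1/r+\varepsilon)\varphi_j+C\sqrt\delta\,\omega_j,\\
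\upsilon_{j+1}&\le(1+\varepsilon)\upsilon_j+C\varphi_j+C\sqrt\delta\,\omega_j,\\
\omega_{j+1}&\le(1+C\sqrt\delta)\omega_j+C(\varphi_j+\upsilon_j).
\end{aligned}
$$

At $\delta=0$ the coefficient matrix is triangular, with spectral radius $1/r+\varepsilon$. For small $\delta$ its spectral radius is below $1/r+2\varepsilon$. The initial values are bounded and $w_{2k}\le Cw_{2k-1}$. Therefore

$$w_{2k}\le C(1/r+2\varepsilon)^k\le C(r-2\varepsilon)^{-k}. \tag{3.13}$$

**Step 4: conclusion.** For a completed trial let $Y=Y^0+\dots+Y^{2k}$ and $\chi=\Sigma^{-1}[Y]$. The family $Y$ is orthogonal to everything exposed before the trial. By the initial exposures, $\chi\in T$ and $B\chi=0$. Moreover, the block $Y_0$ is orthogonal to the columns of $B$ and to the exceptional columns of $G$.

Let $b'$ and $z'=Q^*b'$ belong to this trial or to an earlier completed one. Both $\Sigma z'$ and $Az'$ have been exposed. Using (3.10) first at the types and then at $0$, we get

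$$\langle\chi,z'\Lambda\rangle=\sum_\tau\langle Y_0,G_{0\tau}(\Sigma z')_\tau\rangle=\langle Y_0,Az'\rangle=\langle A\chi,Az'\rangle.$$

Thus $\langle\chi,\mathcal Hz'\rangle=0$, and (3.4) gives $\langle\chi,E_k^*b'\rangle=\langle\chi,b'\rangle$.

This number is zero for an earlier trial. For the present trial it equals $\|a_0\|^2\ge1/p$, since later levels are orthogonal to $Y^0$. As $\|\chi\|_F\le b_0w_{2k}$, (3.13) proves (3.7). The vectors $x$ of different trials are orthonormal, which gives the assertion about the $\Sigma^{-1}b_i$. ∎

### 3.3 The lower bound

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $\pi$ be admissible and $0<\varepsilon<r(\pi)$. There are $\delta,c>0$ such that, for large $n$ and any $k\ge1$, $L\ge2$ with $k^3\log L\le cn$, the following holds with probability at least $1-e^{-cn}$ over $G$.*

*For every instance $\delta$-close to $\pi$ and every sequence of row-wise weights satisfying (3.2), all unit directions $e\in T$ outside a set of uniform measure at most $e^{-cn/k}$ satisfy*

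$$\inf_{\text{controls satisfying (3.2)}}\|E_ke\|_F\ \ge\ c\,(r(\pi)-\varepsilon)^k.$$

*Proof.* Apply Lemma 3.4 with $\varepsilon/3$, and let $\theta$ be the right side of (3.7). Fix linear data, weights and controls for which its conclusion holds.

Let $\gamma$ be a standard Gaussian $n\times p$ matrix. By (3.7), the Gaussian vector $(\langle E_k^*b_i,\gamma\rangle)_{i\le q'}$ has covariance determinant at least $\theta^{2q'}$. Its density is therefore at most $(2\pi\theta^2)^{-q'/2}$. A ball of radius $s$ in $\mathbb R^{q'}$ has volume at most $(2\pi es^2/q')^{q'/2}$. The norm of this vector is at most $b_0\|E_k\gamma\|_F$. Consequently

$$\mathbb P_\gamma\Big(\|E_k\gamma\|_F\le\frac{\theta\sqrt{q/2}}{10b_0}\Big)\le e^{-q/2}. \tag{3.14}$$

We now make (3.14) uniform. There are $e^{O(n)}$ choices of $\Omega$ and of the classes. For each choice, measure $\Sigma,B,\Lambda,\Pi$, the weights and the controls in operator norm. Note that

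$$(\Pi W\Pi)^+=\Pi(\Pi W\Pi+I-\Pi)^{-1}\Pi.$$

On the event $\|G\|\le C$, recursion (3.3) therefore makes $E_k$ a Lipschitz function of these parameters, with constant at most $L^{Ck}$.

The matrices $B$ and $P_\Omega-\Pi$ have bounded rank, and each weight has $O(n)$ entries. Hence there are deterministic nets in the parameter sets such that:

- the net for the linear data and weights has at most $e^{C'nk^2\log L}$ points;
- the net for the controls has at most $e^{C'k^2\log L}$ points;
- rounding to the nets changes $E_k$ by at most $\theta\sqrt{q/2}/(40b_0\sqrt{np})$.

Here $C'$ may depend on $\delta$. If $k^3\log L\le cn$ with $c$ small, the failure probability in Lemma 3.4 permits a union bound over both nets. So (3.14) holds at every net point, with probability at least $1-e^{-cn}$.

Given an instance and weights, round them to the net. Take a union bound in (3.14) over the net of controls, and add the event $\|\gamma\|_F>2\sqrt{np}$. For $c$ small, the total probability is at most $e^{-cn/k}$. Outside this event, every choice of controls satisfies

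$$\frac{\|E_k\gamma\|_F}{\|\Pi\gamma\|_F}\ge\frac{\theta\sqrt{q/2}}{40b_0\sqrt{np}}\ge c'k^{-1/2}(r-2\varepsilon/3)^k\ge c(r-\varepsilon)^k.$$

Finally, $E_k\gamma=E_k\Pi\gamma$, and $\Pi\gamma/\|\Pi\gamma\|_F$ is uniform on the unit sphere of $T$. ∎

The infimum is taken after $e$ is chosen, so line searches and adaptive restarts are covered. In AManPG, a restart returns to an earlier iterate and takes one step of (3.1) with $\beta_t=0$ and $0<\alpha_t\le1$. Its iterate $\hat x$ after $k-1$ iterations thus results from at most $k$ steps of (3.1). Steps with $\alpha_t=\beta_t=0$ bring the count to exactly $k$.

Suppose AManPG uses (1.2), or any other continuous row-wise weight rule, within the bounds (3.2). Start it from $R_X(he)$, with $e$ outside the exceptional set. Lemma 3.1 and Theorem 3.1 give

$$\liminf_{h\downarrow0}\ \|\hat x-X\|_F/h\ \ge\ c(r-\varepsilon)^k.$$

### 3.4 Local minimizers and attainment of the bound

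From now on $\Gamma_v,\Theta_v,\Psi$ refer to $\bar\Lambda$. Let $\mathbf G$ be the symmetric block matrix with blocks $G_{uv}$ for $u\sim v$ and zero blocks otherwise. Let $\mathbf 1_v$ be the projection onto block $v$.

These matrices have a standard model on a tree. Its nodes are the finite walks in the star that start at a given vertex. The root $o$ is the trivial walk, and a node is labelled by its last vertex. Writing $\mathbf e_w$ for the basis vector of the node $w$, put

$$\ell\,\mathbf e_w=\sum_u\sqrt{\nu_u}\,\mathbf e_{wu},$$

where $u$ runs over the neighbors of the label of $w$. For a noncommutative polynomial $f$ in $\mathbf G$ and the $\mathbf 1_v$, define $f^{\rm tree}$ by substituting $\ell+\ell^*$ and the projections onto labels.

For fixed classes with $n_u/m\to\nu_u$, the mean of $n_v^{-1}\operatorname{tr}(\mathbf 1_vf)$ tends to $\langle\mathbf e_o,f^{\rm tree}\mathbf e_o\rangle$, computed on the tree rooted at $v$. This is the moment formula for Gaussian matrices with a variance profile [Shl96, AZ06]: only noncrossing pairings survive in Wick's formula.

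**Lemma 3.5.** *Fix $f$ and $\varepsilon>0$. For small $\delta$, with probability tending to one,*

$$\big|n_v^{-1}\operatorname{tr}(\mathbf 1_vf)-\langle\mathbf e_o,f^{\rm tree}\mathbf e_o\rangle\big|\le\varepsilon$$

*simultaneously for all choices of classes with $|n_\tau/m-\nu_\tau|\le\delta$.*

*Proof.* We use the concentration argument of [GZ00]. On $\{\|G\|\le C\}$, the normalized trace is $O(m^{-1/2})$-Lipschitz for the Frobenius norm. Extend it to all $G$ with the same constant, which changes its mean by $o(1)$. By (G1), a deviation of $\varepsilon/2$ has probability at most $e^{-cm^2}$. There are $e^{O(n)}$ choices of classes, and the limit of the mean is continuous in the frequencies. ∎

**Lemma 3.6.** *Suppose Assumption 2.1 holds and $\pi$ is not admissible. For some $\delta>0$, with probability tending to one, no instance $\delta$-close to $\pi$ is a local minimizer.*

*Proof.* On the tree rooted at $0$, consider finitely supported families of row vectors $Y_w=Y_wP_w$, and the form

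$$\mathfrak q(Y)=\sum_wY_wM_w(\bar\Lambda)Y_w^T-2\sum_{w,u}\sqrt{\nu_u}\,Y_wY_{wu}^T.$$

Here a matrix indexed by a node is the one belonging to its label. We first show that $\mathfrak q\ge0$ implies admissibility; compare [Leh99].

Suppose $\mathfrak q\ge0$, and add $\kappa P_v$ to every $M_v$, with $0<\kappa\le1$. Eliminating a truncated tree from its leaves gives positive definite pivots. Their inverses are exactly the iterates $\Gamma_v^{(j)}$ of the shifted equations (3.5). Positivity of the pivots gives

$$\nu_\tau\Gamma_\tau^{(j)}\preceq(1+\kappa)I,\qquad P_\tau\Gamma_0^{(j)}P_\tau\preceq M_\tau(\bar\Lambda)+\kappa P_\tau.$$

Diagonal entries of $\Gamma_0^{(j)}$ that no $P_\tau$ retains are at most one. The iterates are thus uniformly bounded. Taking monotone limits as $j\to\infty$ and then $\kappa\to0$ solves (3.5).

Since $\pi$ is not admissible, $\mathfrak q(Y)<0$ for some $Y$. By induction on depth, each $\mathbf e_w$ is a polynomial applied to $\mathbf e_o$. Write the columns of $Y$ as $f_j^{\rm tree}\mathbf e_o$. Multiplying $f_j$ on the left by label projections, we may assume that its range respects the patterns $P_v$.

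For $x\in\mathbb R^m$, placed in block $0$, let $Y(x)=(f_1x,\dots,f_px)$. The form $x\mapsto\langle Y(x),\mathcal LY(x)\rangle$ has bounded norm. By Lemma 3.5, its trace is at most $m\mathfrak q(Y)/2$ when $\delta$ is small. It is therefore negative definite on a subspace of dimension at least $cm$.

For large $m$, this subspace contains $x\ne0$ for which $\chi=\Sigma^{-1}[Y(x)]$ satisfies $X^T\chi=0$ and $B\chi=0$. Then $\chi\in T$, and

$$0>\langle Y(x),\mathcal LY(x)\rangle=\langle\chi,\mathcal H\chi\rangle+\|Y_0(x)-A\chi\|_F^2.$$

So $\mathcal H$ is not positive semidefinite. ∎

This lemma lets us treat all nondegenerate local minimizers at once. Suppose $\lambda\sqrt n$ is bounded, the $\sigma_i$ lie within $o(1)$ of a fixed finite set, and $|\Omega|\ge c_0n$ for a fixed $c_0>0$. Then $\Lambda=X^TSX-\frac\lambda2X^T\xi$ is bounded. The possible multipliers and frequencies range over a compact set, where types of frequency zero are dropped. Finitely many of the neighborhoods in Theorem 3.1 and Lemma 3.6 cover this set. With probability tending to one, every such minimizer is therefore covered by Theorem 3.1.

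We now attain the bound with a message passing iteration of the kind introduced in [DMM09, BM11]. In (3.1) choose

$$\alpha_t=\mu_t=1,\qquad\beta_t=0,\qquad D_t=\Gamma-I,\qquad W^{(\tau)}=2P_\tau(\bar\Lambda-s_\tau^2\Gamma)P_\tau. \tag{3.15}$$

Here $W^{(\tau)}$ is the block of $W_t$ on the support of a row of class $\tau$, where it is positive definite by (3.5). On all other entries, use any fixed positive multiple of the identity.

**Theorem 3.2.** *Suppose Assumption 2.1 holds and $\pi$ is admissible. There is a constant $C$ with the following property. For each fixed $k$ there is $\delta>0$ such that, with probability tending to one, the method (3.15) satisfies*

$$\big(\mathbb E_e\|E_ke\|_F^2\big)^{1/2}\le C\,r(\pi)^k$$

*at every instance $\delta$-close to $\pi$. Here $e$ is uniform on the unit sphere of $T$.*

*Proof.* The mean square equals $\|E_k\|_F^2/\dim T$, and $\dim T\ge cm$.

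Delete the exceptional rows, set $B=0$, and replace $T$ by $\mathbb R^\Omega$. This changes each operator in (3.3) by a bounded operator of rank $O(\delta m)$. Then replace $\Lambda$ and $\sigma_i$ by $\bar\Lambda$ and $s_\tau$, which changes each operator by $O(\delta)$ in norm. In total, $E_k$ changes by at most $C_k\sqrt{\delta m}$ in Frobenius norm. It suffices to treat the modified recursion.

Put $\psi_{2t}=\Sigma e_t$ on the types, and $\psi_{2t+1}=G\Sigma e''_t$ on block $0$. By (3.5),

$$M_\tau(\bar\Lambda)\Gamma_\tau=P_\tau+P_\tau\Gamma\Gamma_\tau,\qquad \Theta_0\Gamma=\Gamma-I.$$

With these identities, (3.3) becomes

$$\psi_1=\mathbf G\psi_0,\qquad \psi_{j+1}=(\mathbf G\psi_j-\psi_{j-1}\Theta_\bullet)\Gamma_\bullet\quad(j\ge1),$$

where $\bullet$ stands for the label of the block being multiplied.

Run this recursion on the tree, with $\psi_0$ a unit row vector at a root of type $\tau$. For every $\psi$ we have $\ell^*((\ell\psi)\Gamma_\bullet)=\psi\Theta_\bullet$. Now $\psi_1=\ell\psi_0$, and $\psi_2$ equals $(\ell\psi_1)\Gamma_\bullet$ plus a term at the root. Hence $\ell^*\psi_2=\psi_1\Theta_\bullet$. By induction, $\psi_{j+1}=(\ell\psi_j)\Gamma_\bullet$ for all $j\ge2$.

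Distinct nodes have disjoint sets of children, so

$$\|\psi_{2k}\|^2=\sum_w\psi_2(w)\,(\Psi^*)^{k-1}(I)\,\psi_2(w)^T\le Cr^{2k}.$$

The squared Frobenius norm of the map $\psi_0\mapsto\psi_{2k}$ is a finite sum of traces of fixed polynomials. Lemma 3.5 transfers the tree bound to it. Choose $\delta$ so that the normalized errors are at most $r^{2k}$. ∎

## 4 Comparisons with Existing Weights

### 4.1 The weight of Huang and Wei

Suppose $\bar\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_p)$, which always holds when $p=1$. The iteration for (3.5) then preserves diagonal matrices. Thus $\Gamma=\operatorname{diag}(\gamma_j)$, where $\gamma_j$ is the smallest solution with positive denominators of

$$\frac1{\gamma_j}+\sum_{\tau:(P_\tau)_{jj}=1}\frac{\nu_\tau s_\tau^2}{\rho_j-s_\tau^2\gamma_j}=1. \tag{4.1}$$

The weight (3.15) is then diagonal, with entries $2(\rho_j-\gamma_js_\tau^2)$ on the support. By Definition 2.1, $\Lambda_{jj}=(X^TSX)_{jj}-\frac\lambda2\|X_{:j}\|_1$. Also, $S_{ii}=\sigma_i^2+o(1)$ for all but $o(n)$ indices. On most of the support, and up to $O(\delta)+o(1)$, the optimal weight is therefore

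$$W_{ij}=2(X^TA^TAX)_{jj}-\lambda\|X_{:j}\|_1-2\gamma_j(A^TA)_{ii}.$$

This is the expression in (1.2) with two corrections. The term in $\lambda$ is the curvature that the penalty acquires on the manifold. The factor $\gamma_j\ge1$ accounts for the combined effect of the off-diagonal entries of $A^TA$.

### 4.2 Scalar step sizes

Let $p=1$ and let all scales equal one. Write $\rho=\bar\Lambda$, and let $\nu$ be the total frequency of the nonzero rows. Equations (3.6) and (4.1) show that the profile is admissible exactly when $\rho\ge(1+\sqrt\nu)^2$, and that

$$r+\frac1r=\frac{\rho-1-\nu}{\sqrt\nu},\qquad \Gamma=1+r\sqrt\nu. \tag{4.2}$$

The weight (3.15) can now be taken to be a multiple of the identity. By Theorems 3.1 and 3.2, diagonal weights do not improve the optimal factor. When the Hessian is uniformly positive definite, the comparison extends over the whole horizon of Theorem 3.1.

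**Theorem 4.1.** *Suppose Assumption 2.1 holds with $p=1$. Let $\pi$ be admissible with all scales equal to one, and let $\varepsilon,\kappa>0$. There are $\delta,L,C$ such that the following holds with probability tending to one.*

*For every instance $\delta$-close to $\pi$ with $\mathcal H\succeq\kappa I$ on $T$, and every $k$, there are step sizes $\mu_t\in[1/L,L]$ for which the choice $W_t=I$, $\alpha_t=1$, $\beta_t=D_t=0$ gives*

$$\|E_k\|\le C(r+\varepsilon)^k.$$

*Proof.* On $T$ we have $E_k=\prod_{t<k}(I-2\mu_t\mathcal H)$, and the spectrum of $\mathcal H$ lies in $[\kappa,\Lambda]$. If $r=1$, take $2\mu_t=1/\Lambda$. Assume now that $r<1$.

Let $G_\Omega$ consist of the columns of $G$ in $\Omega$. The sum of its $J$ largest singular values is $\sqrt J$-Lipschitz, and so is the sum of its $J$ smallest nonzero ones. By (G1) and (G2), except with probability $4e^{-J\varepsilon'^2m/2}$, fewer than $2J$ nonzero singular values lie at distance more than $\varepsilon'$ from

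$$\big[\,|1-\sqrt{|\Omega|/m}|,\ 1+\sqrt{|\Omega|/m}\,\big].$$

A large constant $J$ permits a union bound over all $2^n$ supports.

Multiplication by $\Sigma$ moves singular values by $O(\delta)$. Adding $B$ and projecting onto $T$ are changes of bounded rank. Thus all but a bounded number $J'$ of the distinct eigenvalues of $\mathcal H$ lie in an arbitrarily small enlargement of

$$[\rho-(1+\sqrt\nu)^2,\ \rho-(1-\sqrt\nu)^2].$$

Use one step to annihilate each remaining eigenvalue. These steps together have norm at most $\max(1,\Lambda/\kappa)^{J'}$. For the other steps, take the numbers $1/(2\mu_t)$ to be the Chebyshev nodes of the enlarged interval. By (4.2), the Chebyshev factor of the original interval is $r$, and it varies continuously with the endpoints. The cases $k\le J'$ are absorbed in $C$. ∎

For centered and standardized Gaussian data with $p=1$, $m\ge3$ and a given $\lambda>0$, nondegeneracy holds almost surely at every stationary point. Transversality is automatic. For strict complementarity, fix a support and signs. The nonzero eigenvalues of $S_{\Omega\Omega}$ are almost surely simple, so the equations

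$$(S_{\Omega\Omega}-\Lambda I)x=\tfrac\lambda2\operatorname{sign}(x),\qquad\|x\|=1$$

allow only finitely many vectors $Ax$. A column $a_i$ outside the support is independent of these vectors, and $|a_i^TAx|=\lambda/2$ has probability zero.

## 5 Conclusion and future directions

For Gaussian data with a bounded low-rank perturbation, the number (3.6) is the best local convergence factor of the methods (3.1) at nondegenerate local minimizers with proportionally many nonzero entries. The lower bound holds for up to $c(n/\log L)^{1/3}$ iterations, even when the weights are fitted to the data. The matching upper bound is proved in mean square for fixed $k$ in general, and for all $k$ in the setting of Theorem 4.1.

Several questions remain. The exponent $1/3$ comes from the union bound and may not be optimal. Weights that depend on the starting direction, such as diagonal secant updates, are not covered, and neither are degenerate minimizers with $p\ge2$. Finally, (3.15) uses the profile of the solution. Estimating that profile during the iteration, under a global safeguard, would be the next step toward a practical method.

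## A Proof of Lemma 3.1

For $y$ and $\tilde y$ near $X$, consider the square linear system in $\eta$ and a symmetric matrix $\Lambda'$:

$$
\begin{gathered}
P_\Omega\big(\mu^{-1}W\eta-2S\tilde y+\lambda\xi+2y\Lambda'\big)=0,\\
(I-P_\Omega)(y+\eta)=0,\qquad y^T\eta+\eta^Ty=0.
\end{gathered}\tag{A.1}
$$

At $y=\tilde y=X$ it has the solution $(0,\Lambda)$, and it is nonsingular there. Indeed, a solution of the homogeneous system has $\eta\in T$. Pairing its first equation with $\eta$ gives $\eta=0$, and transversality then gives $\Lambda'=0$.

The solution of (A.1) is therefore smooth near this point, uniformly for $(W,\mu)$ in a compact set of positive weights and step sizes. Near $X$, the entries of $y+\eta$ on $\Omega$ keep their signs, and the strict inequalities outside $\Omega$ persist. (Neither is needed when $\lambda=0$.) Hence $\eta$ satisfies the optimality conditions of the strongly convex subproblem in (3.1).

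Let $y=X+he'+o(h)$ with $e'\in T$, and let $\tilde y=X+he''+o(h)$. Differentiating (A.1) gives $\eta=h\dot\eta+o(h)$, where $\dot\eta\in T$. Since $\Pi(X\dot\Lambda)=0$ for symmetric $\dot\Lambda$, the first equation yields

$$\Pi W\dot\eta=-2\mu\,\Pi(e'\Lambda-Se'').$$

Changing $W$ by $o(1)$ changes $\eta$ by $o(h)$. Finally,

$$R_x(\eta)=x+\eta+O(\|\eta\|_F^2),\qquad R_x^{-1}(x')=x'-x+O(\|x'-x\|_F^2).$$

Induction on $t$ gives (3.3). ∎
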